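# Resampling-free Independence Testing for Time Series without Mixing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of independence between two stationary time series with values in general metric spaces. Available results on pivotal limits and root-$n$ power rest on a quantitative description of the serial dependence, such as summable mixing coefficients or a specified form of long memory. We show that no such description is needed. After embedding the data into reproducing kernel Hilbert spaces, we self-normalize one series in the frequency domain, dividing each of its Fourier coefficients by its own norm. The resulting test involves no resampling, sample splitting or block length. Its p-value is asymptotically uniform whenever both series have a trivial remote past. This class contains every strongly mixing process, however slow the rate, and every causal function of iid variables, however long the memory. Within the same class, the test is consistent against all dependent pairs and has nontrivial power at distance $n^{-1/2}$. A conservative version is valid in finite samples when one series is stationary and the other is arbitrary. We also prove that goodness-of-fit and change point testing admit no result of this generality.

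## 1 Introduction

Deciding whether two time series are related is among the oldest problems of the subject. Yule (1926) observed that independent but persistent series often show large sample correlations, and a test of independence must find a way to discount them. For linear dependence, the traditional remedy is to prewhiten the series or to estimate their spectra (Haugh, 1976; Hong, 1996; Shao, 2009). For nonlinear dependence, it is common to compute the Hilbert–Schmidt independence criterion (HSIC) and calibrate it by resampling (Chwialkowski and Gretton, 2014; Diz-Castro et al., 2026). Recently, Ghoshal and Shao (2026) removed the resampling step. By combining a reproducing kernel Hilbert space (RKHS) embedding with sample splitting and self-normalization (SS-SN), they obtained pivotal tests for goodness of fit, for a change point and for independence.

The user of SS-SN never estimates the serial dependence, but must still assume that it decays quickly. The theory requires $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$ for the mixing coefficients, and strong mixing alone does not imply a central limit theorem (Herrndorf, 1983). Long memory changes the rate as well. For independent Gaussian series with autocorrelations of order $k^{-D_1}$ and $k^{-D_2}$, where $D_1+D_2<1$, Betken and Dehling (2021) show that the process underlying distance covariance converges at rate $n^{(D_1+D_2)/2}$ to a non-Gaussian limit. They calibrate it by subsampling.

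In this article, we determine which of the three problems of Ghoshal and Shao can be solved with no rate of decay at all. We assume only that the series are *regular*, meaning that their remote past is trivial.

* For independence, we construct a resampling-free test that has asymptotically exact level for every pair of regular series. It is consistent against every regular dependent pair, and it detects local alternatives at the parametric rate whatever the memory.
* For goodness of fit and for change points, no consistent test keeps its level over regular series. The SS-SN independence test does not keep its level either: its null rejection probability can tend to one along a subsequence.

The construction starts from the following observation. Under the null hypothesis, one series may be conditioned upon, and it then serves as a sequence of weights for the other. If the transfer function of the weights is bounded, the variance of the weighted sum is controlled by the *marginal* variance of the second series. That series can therefore be replaced by any mean square approximation, no matter how slowly the approximation converges. We force the transfer function to be bounded by normalizing each Fourier coefficient, and we prove that this nonlinear operation erases no alternative.

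Several ingredients come from earlier work. Discarding Fourier amplitudes is the idea behind the phase transform of signal processing (Knapp and Carter, 1976), and its minimax property goes back to Zetterberg (1962); see Kassam and Poor (1985). Our martingale treatment of weighted sums follows Hannan (1979). Peligrad and Wu (2010) showed that regularity makes the Fourier transform asymptotically normal at almost every frequency, and Cerovecki and Hörmann (2017) extended this to Hilbert spaces. We need an empirical version over all Fourier frequencies, in the spirit of Freedman and Lane (1980). Kernel cross-spectra were studied by Besserve et al. (2013), and calibration by Gram matrix eigenvalues by Gretton et al. (2009).

Three lines of work are closest in aim. Robinson and Hidalgo (1997) restore the root-$n$ rate in regression with linear long memory errors, using a weight function that offsets the spectral poles. The shift tests of Harris (2020) and Yuan and Shou (2024) are valid under stationarity alone, but they calibrate a given statistic and do not improve its rate. Yao (2026) shows that independence cannot be tested consistently over all ergodic pairs, while Yao and Zhou (2026) identify a spectral obstruction and obtain minimax rates under uniformly summable mixing. To our knowledge, neither a pivotal limit nor root-$n$ power was previously available without a quantitative dependence condition.

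Section 2 describes the test, Section 3 states the theory, and Section 4 concludes. All proofs are in the appendices.

Hilbert spaces are real and separable, and are complexified when Fourier coefficients appear. A bar denotes complex conjugation, $xy^*$ is the operator $z\mapsto\langle z,y\rangle x$, and $\|\cdot\|_1$ is the trace norm. Frequency integrals are over $[0,2\pi)$, with $d\omega$ normalized to have total mass one. We write $\omega_j=2\pi j/n$, where $j$ runs over the integers modulo $n$. Convergence in distribution and in probability are denoted by $\overset{D}{\to}$ and $\overset{\mathbb P}{\to}$.

## 2 Methodology

### 2.1 Review of RKHS Embedding and Regularity

Let $\{X_t\}$ and $\{Y_t\}$ take values in separable metric spaces, equipped with continuous positive definite kernels $K$ and $L$. The embedded series are
$$u_t=K(X_t,\cdot)\in\mathcal H(K),\qquad y_t=L(Y_t,\cdot)\in\mathcal H(L).$$
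We write $\operatorname{Cov}(u_0,y_h)=\mathbb E[(u_0-\mathbb Eu_0)\otimes(y_h-\mathbb Ey_h)]$. For bounded characteristic kernels, this vanishes if and only if $X_0$ and $Y_h$ are independent (Sejdinovic et al., 2013).

**Definition 2.1.** A strictly stationary process $\{z_t\}_{t\in\mathbb Z}$ is *regular* if every event in $\bigcap_t\mathcal F_t$ has probability zero or one, where $\mathcal F_t=\sigma(z_s:s\le t)$.

By the reverse martingale theorem, regularity means that $\mathbb E(g\mid\mathcal F_{-m})\to\mathbb Eg$ in mean square for every square integrable $g$. No rate is involved. We use the following standard facts.

* Strongly mixing processes are regular, and regular processes are ergodic.
* Any measurable function $G(z_t,z_{t-1},\dots)$ of a regular process is regular.
* Countably many independent regular processes are jointly regular.

Thus the class includes all causal linear processes with iid innovations, long memory stochastic volatility models, and arbitrary transformations of these. Spectral poles may be present in any number and at any location.

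### 2.2 Testing Independence between Two Time Series

We observe $(X_t,Y_t)$ for $1\le t\le n$, and test the hypothesis $H_0$ that the processes $\{X_t\}$ and $\{Y_t\}$ are independent. Let $\hat\mu_X$ and $\hat\mu_Y$ be the sample means of $u_t$ and $y_t$.

We first self-normalize $\{u_t\}$ frequency by frequency. Fix $\tau\ge0$, and let $s(z)=z/\max(\|z\|,\tau)$ with $s(0)=0$. The default is $\tau=0$. Define
$$\hat u_j=\frac1{\sqrt n}\sum_{t=1}^n(u_t-\hat\mu_X)e^{-it\omega_j},\qquad w_t=\frac1{\sqrt n}\sum_j s(\hat u_j)e^{it\omega_j}.$$
The sequence $w_t$ is real and $n$-periodic.

Next, fix a taper, by which we mean a nonzero concave Lipschitz function $a:[0,1]\to[0,1]$ with $a(0)=a(1)=0$. Put $a_t=a(t/n)$, $A_1=\int_0^1a$ and $A_2=\int_0^1a^2$. By Lemma B.4, there is a constant $\kappa$, depending only on $a$, such that
$$\frac1n\sum_j\Big|\sum_{t=1}^na_te^{it(\omega_j-\omega)}\Big|\le\kappa\qquad\text{for all }n\text{ and }\omega.\tag{1}$$
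Finally, fix lag weights $q_h>0$ with $\sum_{h\in\mathbb Z}q_h=1$. Our statistic is
$$Q_n=\sum_{h\in\mathbb Z}q_h\Big\|\frac1{\sqrt n}\sum_{t=1}^na_t\,w_{t-h}\otimes(y_t-\hat\mu_Y)\Big\|^2 .\tag{2}$$
None of $\tau$, $a$ and $q_h$ depends on $n$, and the results hold for every choice of them.

To calibrate $Q_n$, let $\gamma(\omega)=(\sqrt{q_h}\,e^{-ih\omega})_{h\in\mathbb Z}$. This is a unit vector of $\ell^2(\mathbb Z)$ that depends continuously on $\omega$. Set
$$\tilde y_j=\frac1{\sqrt n}\sum_{t=1}^na_t(y_t-\hat\mu_Y)e^{-it\omega_j},\qquad \xi_j=\gamma(\omega_j)\otimes s(\hat u_j)\otimes\overline{\tilde y_j},$$
$$\Theta_n=\frac1{\sqrt n}\sum_j\xi_j,\qquad \hat\Sigma_n=\frac1n\sum_j\xi_j\xi_j^* .$$
Then $Q_n=\|\Theta_n\|^2$. Let $\hat\nu_1,\dots,\hat\nu_n$ be the eigenvalues of the $n\times n$ matrix $M=(n^{-1}\langle\xi_j,\xi_k\rangle)_{j,k}$, which has the same nonzero eigenvalues as $\hat\Sigma_n$. With $N_1,N_2,\dots$ iid standard normal and independent of the data, the p-value is
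$$p_n=\mathbb P\Big(\sum_k\hat\nu_kN_k^2\ge Q_n\;\Big|\;\text{data}\Big).\tag{3}$$
We reject $H_0$ at level $\alpha$ when $p_n\le\alpha$.

**Remark 1.** The inner products $\langle\hat u_j,\hat u_k\rangle$ and $\langle\tilde y_j,\tilde y_k\rangle$ are two-dimensional discrete Fourier transforms of the centered Gram matrices, the second one tapered. They determine $M$, and $Q_n$ is the sum of the entries of $M$. The probability (3) is a one-dimensional integral (Imhof, 1961), so no simulation is required.

## 3 Asymptotic Theory

Our basic tool is a central limit theorem whose quantitative conditions all fall on the weights. A regular square integrable process $z_t$ in a Hilbert space has a spectral density $F$ with values in the trace class, so that its autocovariance operator at lag $h$ is $\int e^{ih\omega}F(\omega)\,d\omega$; see Lemma B.1.

**Theorem 3.1.** *Let $z_t$ be a regular process in a Hilbert space $H_2$, with $\mathbb Ez_0=0$, $\mathbb E\|z_0\|^2<\infty$ and spectral density $F$. Let $b_{n,t}$ be nonrandom elements of a Hilbert space $H_1$, equal to zero unless $1\le t\le n$. Suppose that*

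* *(W1) $\sup_n\sup_\omega\|\sum_tb_{n,t}e^{-it\omega}\|<\infty$;*
* *(W2) $\max_t\|b_{n,t}\|\to0$;*
* *(W3) $\sum_tb_{n,t+h}b_{n,t}^*\to\int e^{ih\omega}G(\omega)\,d\omega$ in trace norm for every $h$, where $\|G(\omega)\|_1$ is bounded.*

*Then*
$$\sum_tb_{n,t}\otimes z_t\overset{D}{\to}\mathcal N\Big(0,\int G(\omega)\otimes\overline{F(\omega)}\,d\omega\Big).$$
*Conversely, if real weights violate (W1), there is a centered regular Gaussian process for which $\sum_tb_{n,t}z_t$ is not bounded in probability.*

The converse explains why mixing rates appear in the usual theory: the weights $n^{-1/2}$ of a sample mean violate (W1) at frequency zero. The weights in (2) satisfy (W1) for every data set.

**Assumption 1.** The processes $\{X_t\}$ and $\{Y_t\}$ are regular. The variances $\sigma_X^2=\mathbb E\|u_0-\mathbb Eu_0\|^2$ and $\sigma_Y^2=\mathbb E\|y_0-\mathbb Ey_0\|^2$ lie in $(0,\infty)$.

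For bounded characteristic kernels, the second requirement says only that $X_0$ and $Y_0$ are not constant.

### 3.1 Size

Let $F_X$ and $F_Y$ be the spectral densities of $u_t$ and $y_t$. Let $Z_X(\omega)$ be a circular complex Gaussian element with covariance $F_X(\omega)$, and put
$$S(\omega)=\mathbb E\big[s(Z_X(\omega))\,s(Z_X(\omega))^*\big],\qquad \Sigma=A_2\int\gamma(\omega)\gamma(\omega)^*\otimes S(\omega)\otimes\overline{F_Y(\omega)}\,d\omega .$$

**Theorem 3.2.** *Suppose $H_0$ holds.*

1. *Under Assumption 1, $\Sigma\ne0$, $\Theta_n\overset{D}{\to}W\sim\mathcal N(0,\Sigma)$ and $\|\hat\Sigma_n-\Sigma\|_1\overset{\mathbb P}{\to}0$. Consequently,*
$$p_n\overset{D}{\to}\mathrm{Uniform}(0,1).$$
2. *If $\{Y_t\}$ is stationary and $\{X_t\}$ is arbitrary, then $\mathbb E(Q_n\mid X)\le4\kappa^2\sigma_Y^2$ for every $n$. In particular, if $\sup_yL(y,y)\le1$, rejecting when $Q_n\ge4\kappa^2/\alpha$ has level $\alpha$ in finite samples.*

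### 3.2 Power

For a sequence $V_t$ in $\mathcal H(L)$, let $\Theta_n[V]$ denote $\Theta_n$ computed with $V_t$ in place of $y_t$. Suppose that $(X_t,V_t)$ is regular and $V_t$ is square integrable. Let $(Z_X(\omega),Z_V(\omega))$ be circular complex Gaussian, with the spectral density of $(u_t,V_t)$ at $\omega$ as its covariance. Define
$$\theta(V)=A_1\int\gamma(\omega)\otimes\mathbb E\big[s(Z_X(\omega))\otimes\overline{Z_V(\omega)}\big]\,d\omega .$$
The next result shows that self-normalization loses no alternative.

**Proposition 1.** *Let $(X_t,V_t)$ be as above, with $0<\sigma_X^2<\infty$. Then $n^{-1/2}\Theta_n[V]\overset{\mathbb P}{\to}\theta(V)$. Moreover, $\theta(V)=0$ if and only if $\operatorname{Cov}(u_0,V_h)=0$ for all $h\in\mathbb Z$.*

Local alternatives are perturbations of an independent pair, in which we observe $Y_{t,n}$ instead of $Y_t$.

**Assumption 2.** The processes $\{X_t\}$ and $\{Y_t\}$ are independent and satisfy Assumption 1. For some positive $\lambda_n\to0$,
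$$L(Y_{t,n},\cdot)=y_t+\lambda_n(V_t+\rho_{t,n})+e_{t,n}.$$
Here $(X_t,V_t)$ is regular, $\mathbb E\|V_0\|^2<\infty$, and $\max_t\mathbb E\|\rho_{t,n}\|^2\to0$. The last term satisfies $\mathbb E(\langle e_{s,n},e_{t,n}\rangle\mid X)=0$ for $s\ne t$, and $\mathbb E(\|e_{t,n}\|^2\mid X)\le C\lambda_n$.

**Theorem 3.3.**

1. *Suppose that Assumption 1 holds, $(X_t,Y_t)$ is regular, and $\operatorname{Cov}(u_0,y_h)\ne0$ for some $h$. Then $Q_n\overset{\mathbb P}{\to}\infty$ and $p_n\overset{\mathbb P}{\to}0$.*
2. *Suppose that Assumption 2 holds and $\operatorname{Cov}(u_0,V_h)\ne0$ for some $h$. Let $\alpha\in(0,1)$.*

   *(a) If $\sqrt n\lambda_n\to0$, then $\mathbb P(p_n\le\alpha)\to\alpha$.*

   *(b) If $\sqrt n\lambda_n\to\infty$, then $Q_n\overset{\mathbb P}{\to}\infty$ and $\mathbb P(p_n\le\alpha)\to1$.*

   *(c) If $\sqrt n\lambda_n\to c\in(0,\infty)$, then*
$$\mathbb P(p_n\le\alpha)\to\mathbb P\big(\|W+c\,\theta(V)\|^2>Q_{1-\alpha}\big)>\alpha,$$
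   *where $Q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\|W\|^2$.*

By part 2(b), the finite-sample test of Theorem 3.2 also attains the parametric rate.

**Example.** Let $(X_t,Y_t^*)$ be regular and independent of $\{Y_t\}$, and let the kernels be bounded and characteristic.

* Suppose each $Y_t$ is replaced by $Y_t^*$ according to an independent Bernoulli$(\lambda_n)$ indicator $I_t$. Assumption 2 holds with $V_t=L(Y_t^*,\cdot)-y_t$ and $e_{t,n}=(I_t-\lambda_n)V_t$. The drift $\theta(V)$ is nonzero exactly when $X_0$ and $Y_h^*$ are dependent for some $h$.
* Suppose $Y_{t,n}=Y_t+\lambda_nY_t^*$ is real, $\mathbb E(Y_0^*)^2<\infty$, and $L$ is Gaussian. By dominated convergence, Assumption 2 holds with $V_t=Y_t^*\,\partial_yL(Y_t,\cdot)$ and $e_{t,n}=0$. The drift is nonzero exactly when $\mathbb E(Y_h^*\mid X_0)$ is nonconstant for some $h$.

**Remark 2.** Under short memory, the protection against long memory can be made to cost arbitrarily little. Suppose that $\int\operatorname{tr}F_X\operatorname{tr}F_Y\,d\omega<\infty$. Let $\tau\to\infty$, and let the taper tend to one on $(0,1)$. Since $\tau s(z)\to z$, dominated convergence gives
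$$\tau^2\Sigma\to\int\gamma\gamma^*\otimes F_X\otimes\overline{F_Y}\,d\omega,\qquad \tau\theta(V)\to\big(\sqrt{q_h}\operatorname{Cov}(u_0,V_h)\big)_h .$$
These are the covariance and drift of the ordinary full-sample, lag-weighted HSIC statistic.

Theorem 3.3 concerns dependence between $X_0$ and a single $Y_h$. To reach every departure from $H_0$, let $K_r$ and $L_r$ be continuous characteristic kernels, bounded by one, on windows of length $r$. Replace the embeddings by
$$u_t=\big(2^{-r/2}K_r(X_{t-r+1:t},\cdot)\big)_{r\ge1},\qquad y_t=\big(2^{-r/2}L_r(Y_{t-r+1:t},\cdot)\big)_{r\ge1}.\tag{4}$$
When the test is computed, the unobserved components $r>t$ are set to zero.

**Theorem 3.4.** *Let $(X_t,Y_t)$ be any regular process with $X_0$ and $Y_0$ nonconstant, and compute $p_n$ from (4). If $\{X_t\}$ and $\{Y_t\}$ are independent, then $p_n\overset{D}{\to}\mathrm{Uniform}(0,1)$. Otherwise, $p_n\overset{\mathbb P}{\to}0$.*

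### 3.3 Regression and Optimality

With linear kernels, the method gives confidence intervals, and the rate can be compared with a lower bound. Consider the real-valued model $y_t=\beta_0+\beta x_t+\varepsilon_t$. The errors are regular and independent of $\{x_t\}$, with mean zero and variance $\sigma^2\in(0,\infty)$. Compute $w_t$ from $x_t$ with $\tau=0$, and define
$$\hat\beta=\frac{\sum_ta_tw_t(y_t-\hat\mu_Y)}{\sum_ta_tw_t(x_t-\hat\mu_X)} .$$
Let $R_n(x)$ be the minimax mean squared error for $\beta$ given $x_1,\dots,x_n$. The maximum is over $(\beta_0,\beta)$ and all such error processes with variance $\sigma^2$.

**Proposition 2.** *Let $x_t$ be stationary and ergodic, with variance in $(0,\infty)$.*

1. *If $x_t$ is regular with spectral density $f$, then*
$$\sqrt n(\hat\beta-\beta)\overset{D}{\to}\mathcal N\Big(0,\frac{A_2}{A_1^2}\,v\Big),\qquad v=\frac{4\sigma^2}{\pi\big(\int\sqrt f\,d\omega\big)^2}.$$
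2. *In the same case, $nR_n(x)\ge v-o_{\mathbb P}(1)$. The maximal conditional risk of $\hat\beta$ is at most $n^{-1}(4\kappa^2v/A_1^2+o_{\mathbb P}(1))$.*
3. *If the spectral measure of $x_t$ is singular, then $nR_n(x)\to\infty$ almost surely.*

The limit in part 1 does not involve the autocorrelations of the errors. A valid standard error is therefore $\hat\sigma\sqrt{nA_2}/|\sum_ta_tw_t(x_t-\hat\mu_X)|$, where $\hat\sigma^2$ is the residual variance. Part 3 shows that ergodicity of the regressor is not enough for the parametric minimax rate.

### 3.4 Goodness-of-Fit and Change Point Testing

Our last result shows that independence is the only one of the three problems that can be freed from rates. It uses a diagonal construction of a kind familiar in ergodic statistics; compare Ryabko (2010) and Yao (2026).

**Theorem 3.5.** *Consider real-valued series.*

1. *Suppose a test of the marginal law $\mathcal N(0,1)$ is consistent against every stationary, geometrically strongly mixing series with a different marginal. Then there is a regular series with marginal $\mathcal N(0,1)$ for which $\limsup_n\mathbb P(\text{reject})=1$.*
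2. *Let $0\le\eta<1/2$. Suppose a change point test is consistent against every fixed level shift at time $\lfloor n\eta_0\rfloor$, $\eta_0\in(\eta,1-\eta)$, in every stationary, geometrically strongly mixing series. Then there is a regular series for which $\limsup_n\mathbb P(\text{reject})\ge1-2\eta$.*
3. *For the SS-SN independence test of Ghoshal and Shao (2026), with fixed bounded characteristic kernels, there are two independent regular series for which $\limsup_n\mathbb P(\text{reject})=1$.*

## 4 Conclusion

Self-normalization in the frequency domain removes the need for any rate of decay in testing the independence of two time series. Over all regular processes, it gives a pivotal p-value, consistency and root-$n$ local power. Goodness-of-fit and change point tests cannot be both valid and consistent over that class.

Two limitations remain. The convergence of $p_n$ is pointwise in the law of the data, and only the conservative bound in Theorem 3.2 is uniform. Also, this article contains no simulation study, so the finite-sample accuracy of (3) and good practical choices of the taper and lag weights are still to be examined.

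## Appendix A: Proofs of Main Results

Let $z_t$ be a centered, square integrable, regular process in a Hilbert space. Let $\Pi_m$ be the projection onto the first $m$ vectors of an orthonormal basis, and put
$$z_t^{(m)}=\Pi_m\big(z_t-\mathbb E(z_t\mid\mathcal F_{t-m})\big).\tag{5}$$
Regularity gives $\mathbb E\|z_0-z_0^{(m)}\|^2\to0$. The autocovariances of $z_t^{(m)}$ vanish at lags $|h|\ge m$. We denote its spectral density by $F^{(m)}$.

### A.1 Proof of Theorem 3.1

Let $r_t$ be any square integrable stationary process in $H_2$. By Herglotz's theorem, $\mathbb E\langle r_h,r_0\rangle=\int e^{ih\omega}\mu(d\omega)$ for a symmetric measure $\mu$ of total mass $\mathbb E\|r_0\|^2$. Hence
$$\mathbb E\Big\|\sum_tb_{n,t}\otimes r_t\Big\|^2=\int\Big\|\sum_tb_{n,t}e^{-it\omega}\Big\|^2\mu(d\omega)\le\sup_\omega\Big\|\sum_tb_{n,t}e^{-it\omega}\Big\|^2\,\mathbb E\|r_0\|^2 .\tag{6}$$
Write $T_n=\sum_tb_{n,t}\otimes z_t$ and $T_n^{(m)}=\sum_tb_{n,t}\otimes z_t^{(m)}$. By (W1) and (6),
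$$\lim_{m\to\infty}\sup_n\mathbb E\|T_n-T_n^{(m)}\|^2=0.\tag{7}$$

Fix $m$. The covariance operator of $T_n^{(m)}$ is the finite sum
$$\sum_{|h|<m}\Big(\sum_tb_{n,t+h}b_{n,t}^*\Big)\otimes\mathbb E\big[z_h^{(m)}z_0^{(m)*}\big].$$
By (W3), it converges in trace norm to $\Sigma^{(m)}=\int G\otimes\overline{F^{(m)}}\,d\omega$. In particular, the sequence $T_n^{(m)}$ is tight.

Every continuous linear functional of $T_n^{(m)}$ has the form $\sum_t\langle\Lambda b_{n,t},z_t^{(m)}\rangle$ for a bounded operator $\Lambda$. By Parseval's identity, (W1) implies $\sum_t\|b_{n,t}\|^2=O(1)$. Together with (W2), this allows us to apply Lemma B.2, and we obtain $T_n^{(m)}\overset{D}{\to}\mathcal N(0,\Sigma^{(m)})$.

Since $\|G\|_1$ is bounded, Lemma B.1 gives $\Sigma^{(m)}\to\int G\otimes\overline F\,d\omega$ in trace norm. The corresponding Gaussian laws therefore converge weakly. The first assertion now follows from (7) and the approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2).

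For the converse, put $B_n(\omega)=|\sum_tb_{n,t}e^{-it\omega}|^2$. If $\sup_n\|B_n\|_\infty=\infty$, the uniform boundedness principle gives an integrable $g\ge0$ with $\sup_n\int B_ng\,d\omega=\infty$. Take the Gaussian process with spectral density $f(\omega)=1+g(\omega)+g(-\omega)$. As $\log f$ is integrable, this process is a causal moving average of iid variables, and so is regular. Its weighted sums are Gaussian with unbounded variances. ∎

### A.2 Proof of Theorem 3.2

Put $r_j=\gamma(\omega_j)\otimes s(\hat u_j)$, and define
$$\mathbf w_t=(\sqrt{q_h}\,w_{t-h})_h=\frac1{\sqrt n}\sum_jr_je^{it\omega_j},\qquad b_{n,t}=\frac{a_t\mathbf w_t}{\sqrt n}\quad(1\le t\le n).$$
These weights depend only on $X$. Since $\|r_j\|\le1$, (1) and Parseval's identity give, for every data set,
$$\sup_\omega\Big\|\sum_tb_{n,t}e^{-it\omega}\Big\|\le\kappa,\qquad\sum_t\|b_{n,t}\|^2\le\frac1n\sum_{t=1}^n\|\mathbf w_t\|^2\le1 .\tag{8}$$
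Moreover,
$$\Theta_n=\sum_tb_{n,t}\otimes(y_t-\mathbb Ey_0)-\Big(\sum_tb_{n,t}\Big)\otimes(\hat\mu_Y-\mathbb Ey_0).\tag{9}$$

*Part 2.* Condition on $X$. By (6) and (8), the first term of (9) has mean square at most $\kappa^2\sigma_Y^2$. The same bound holds for the second term, because $\mathbb E\|\hat\mu_Y-\mathbb Ey_0\|^2\le\sigma_Y^2$. Minkowski's and Markov's inequalities complete the proof.

*Part 1.* By (8) and the ergodic theorem, the second term of (9) is $o_{\mathbb P}(1)$. We verify (W2) and (W3) in probability. For fixed integers $h$ and $k$,
$$\frac1n\sum_{t=1}^ne^{2\pi ikt/n}\,\mathbf w_{t+h}\mathbf w_t^*=\frac1n\sum_je^{ih\omega_j}r_jr_{j+k}^* .\tag{10}$$
By uniform continuity, we may replace $\gamma(\omega_{j+k})$ by $\gamma(\omega_j)$ on the right.

The coefficient $\hat u_{j+k}$ is the $j$th Fourier coefficient of $e^{-2\pi ikt/n}(u_t-\hat\mu_X)$. By Lemma B.1, $F_X(\omega)\ne0$ almost everywhere, so $s$ is almost surely continuous at the Gaussian limits of these coefficients. Lemma B.3 therefore applies to (10). For $k\ne0$, the two Gaussian limits are conditionally independent and symmetric, so (10) tends to zero. For $k=0$, the limit is $\int e^{ih\omega}\gamma\gamma^*\otimes S\,d\omega$.

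By (8) and uniform approximation by trigonometric polynomials, every continuous $1$-periodic function $\chi$ satisfies
$$\frac1n\sum_{t=1}^n\chi(t/n)\,\mathbf w_{t+h}\mathbf w_t^*\overset{\mathbb P}{\to}\Big(\int_0^1\chi\Big)\int e^{ih\omega}\gamma\gamma^*\otimes S\,d\omega\tag{11}$$
in trace norm. Take $\chi=a^2$. When $a_t$ is extended by zero, $a_{t+h}-a_t=O(1/n)$ uniformly in $t$. This yields (W3) with $G=A_2\,\gamma\gamma^*\otimes S$.

Now take traces in (11) with $h=0$. The measures $n^{-1}\sum_t\|\mathbf w_t\|^2\delta_{t/n}$ on the circle converge weakly in probability to a multiple of Lebesgue measure. Their largest atom thus tends to zero, which gives (W2).

Every subsequence has a further subsequence along which (W2) and (W3) hold almost surely. Along it, we apply Theorem 3.1 conditionally on $X$ and integrate. The limit does not depend on the subsequence, so $\Theta_n\overset{D}{\to}\mathcal N(0,\Sigma)$. Since $\operatorname{tr}S>0$ almost everywhere and $\int\operatorname{tr}F_Y\,d\omega=\sigma_Y^2>0$, we have $\Sigma\ne0$.

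Under $H_0$, the process $(u_t,y_t)$ is regular and its spectral density is block diagonal. The operator $\xi_j\xi_j^*$ is a function of $(\omega_j,\hat u_j,\tilde y_j)$ with trace norm at most $\|\tilde y_j\|^2$. Hence Lemma B.3 gives $\|\hat\Sigma_n-\Sigma\|_1\overset{\mathbb P}{\to}0$.

The ordered eigenvalues then converge in $\ell^1$. Thus the conditional distribution function of $\sum_k\hat\nu_kN_k^2$ converges in probability to that of $\|W\|^2$. The latter is continuous, so the convergence is uniform. As $Q_n\overset{D}{\to}\|W\|^2$, the p-value is asymptotically uniform. ∎

### A.3 Proof of Proposition 1

Define $\tilde V_j$ in the same way as $\tilde y_j$. Then
$$n^{-1/2}\Theta_n[V]=\frac1n\sum_j\gamma(\omega_j)\otimes s(\hat u_j)\otimes\overline{\tilde V_j}.$$
Apply Lemma B.3 to $(u_t,V_t)$. Given the frequency, the Gaussian limit of $\tilde V_j$ is $A_1Z_V$ plus a centered term independent of $Z_X$. The limit of the average is therefore $\theta(V)$.

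Put $J(\omega)=\mathbb E[s(Z_X(\omega))\otimes\overline{Z_V(\omega)}]$. The components of $\theta(V)$ are nonzero multiples of the Fourier coefficients of $J$. Hence $\theta(V)=0$ if and only if $J=0$ almost everywhere.

Fix $\omega$ with $F_X(\omega)\ne0$. Let $\nu_k>0$ be the positive eigenvalues of $F_X(\omega)$, with orthonormal eigenvectors $f_k$. We can write
$$Z_X=\sum_k\sqrt{\nu_k}\,g_kf_k,\qquad Z_V=\sum_kg_kv_k+Z^\perp,$$
where the $g_k$ are iid standard complex normal, the $v_k$ are nonrandom, and $Z^\perp$ is centered and independent of the $g_k$. The norm $\|Z_X\|$ does not change when a single $g_k$ changes sign, so the cross terms in $J$ vanish. Thus
$$J(\omega)=\sum_kc_k\sqrt{\nu_k}\,f_k\otimes\overline{v_k},\qquad c_k=\mathbb E\frac{|g_k|^2}{\max(\|Z_X\|,\tau)}\in(0,\infty).$$
On the other hand, the cross-spectral density is $\mathbb E[Z_X\otimes\overline{Z_V}]=\sum_k\sqrt{\nu_k}\,f_k\otimes\overline{v_k}$. Each of the two expressions vanishes exactly when all $v_k$ are zero. Finally, the cross-spectral density vanishes almost everywhere exactly when all cross-covariances vanish. ∎

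### A.4 Proof of Theorem 3.3

Markov's inequality gives $p_n\le\operatorname{tr}\hat\Sigma_n/Q_n$. Also, $\operatorname{tr}\hat\Sigma_n$ is at most the sample variance of the second embedded series, which is $O_{\mathbb P}(1)$ in all cases. Therefore $Q_n\overset{\mathbb P}{\to}\infty$ implies $p_n\overset{\mathbb P}{\to}0$. Part 1 follows from Proposition 1 with $V_t=y_t$.

For part 2, let $b_{n,t}^c=b_{n,t}-n^{-1}\sum_sb_{n,s}$. Any sequence $r_t$ satisfies
$$\Theta_n[r]=\sum_{t=1}^nb^c_{n,t}\otimes r_t,\qquad\sum_{t=1}^n\|b^c_{n,t}\|^2\le1.\tag{12}$$
By the Cauchy–Schwarz inequality, $\|\Theta_n[\rho]\|^2\le\sum_t\|\rho_{t,n}\|^2=o_{\mathbb P}(n)$. By conditional orthogonality, $\mathbb E\|\Theta_n[e]\|^2\le C\lambda_n\to0$. Proposition 1 then gives
$$\Theta_n=\Theta_n[y]+\sqrt n\lambda_n\{\theta(V)+o_{\mathbb P}(1)\}+o_{\mathbb P}(1),$$
where $\theta(V)\ne0$. By Theorem 3.2, $\Theta_n[y]\overset{D}{\to}W$.

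Since $n^{-1}\sum_t\|L(Y_{t,n},\cdot)-y_t\|^2\overset{\mathbb P}{\to}0$, Lemma B.3 still gives $\|\hat\Sigma_n-\Sigma\|_1\overset{\mathbb P}{\to}0$. This proves (a), (b) and the limit in (c).

For the strict inequality, expand in an orthonormal eigenbasis of $\Sigma$:
$$\|W+c\,\theta(V)\|^2=\sum_k(\sqrt{\nu_k}N_k+c\theta_k)^2,\qquad\nu_k\ge0.$$
Each summand is stochastically at least as large as $\nu_kN_k^2$. Choose $l$ with $\theta_l\ne0$, and replace every other $\theta_k$ by zero. If $\nu_l=0$, the sum becomes $\|W\|^2+c^2\theta_l^2$, and the claim follows because $\|W\|^2$ has support $[0,\infty)$. If $\nu_l>0$, the tail of the $l$th summand is strictly larger than that of $\nu_lN_l^2$ at every positive level. The claim then follows because $\sum_{k\ne l}\nu_kN_k^2<Q_{1-\alpha}$ with positive probability. ∎

### A.5 Proof of Theorem 3.4

The untruncated sequences in (4) are bounded, nonconstant, causal functions of $X$ and of $Y$, respectively. The preceding proofs use no other property of the embeddings.

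Truncation changes the $t$th term by at most $2^{-t/2}$ in norm. Lemma B.3 allows such a perturbation. Hence (W2), (W3), the limit of $\hat\Sigma_n$ and Proposition 1 are unaffected, while (8) holds for any input. By (12), truncating $y_t$ changes $\Theta_n$ by at most
$$2\max_t\|b_{n,t}\|\sum_{t\ge1}2^{-t/2}=o_{\mathbb P}(1).$$
This proves the first assertion.

If the processes are dependent, stationarity shows that $X_{-r+1:0}$ and $Y_{-r+1:0}$ are dependent for some $r$. Then $\operatorname{Cov}(u_0,y_0)\ne0$, and the proof of part 1 of Theorem 3.3 applies. ∎

### A.6 Proof of Proposition 2

Let $\hat x_j$ be the Fourier coefficients of the centered regressor, and put $\ell_n=n^{-1}\sum_j|\hat x_j|$. A circular complex normal variable of variance $f$ has mean modulus $\sqrt{\pi f}/2$. For regular $x_t$, Lemma B.3 therefore gives
$$\ell_n\overset{\mathbb P}{\to}\ell:=\frac{\sqrt\pi}2\int\sqrt f\,d\omega,\qquad\frac1n\sum_ta_tw_t(x_t-\hat\mu_X)\overset{\mathbb P}{\to}A_1\ell .$$
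Note that $v=\sigma^2/\ell^2$. In this scalar setting, $S(\omega)=1$ almost everywhere. The argument of Section A.2, applied to lag zero alone, shows that $n^{-1/2}\sum_ta_tw_t(\varepsilon_t-n^{-1}\sum_s\varepsilon_s)$ converges to $\mathcal N(0,A_2\sigma^2)$. It also bounds the conditional mean square of this sum by $4\kappa^2\sigma^2$. This proves part 1 and the upper bound in part 2.

For the lower bound, fix any nonconstant $x_1,\dots,x_n$ and $\delta\in(0,1)$. (For a constant regressor, $R_n(x)=\infty$.) Following Zetterberg's least favorable spectrum, take the real symmetric circulant matrix with eigenvalues
$$\nu_j=\sigma^2\{(1-\delta)|\hat x_j|/\ell_n+\delta\}.$$
It is a positive definite Toeplitz matrix with diagonal $\sigma^2$. By the Yule–Walker equations, it is the covariance of $n$ consecutive values of a causal Gaussian autoregression, which is regular.

With these errors, the submodel $\beta_0=-\beta\hat\mu_X$ is a Gaussian shift experiment with information
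$$\sum_j\frac{|\hat x_j|^2}{\nu_j}\le\frac{n\ell_n^2}{(1-\delta)\sigma^2}.$$
Its minimax risk is the reciprocal of the information. Letting $\delta\to0$ gives $nR_n(x)\ge\sigma^2/\ell_n^2$, which completes part 2.

For part 3, the Fourier coefficients of the measure $n^{-1}\sum_j|\hat x_j|^2\delta_{\omega_j}$ are the circular sample autocovariances. By the ergodic theorem, this measure converges weakly, almost surely, to the spectral measure $\mu$. If $\mu$ is singular, then for each $\delta>0$ there is a finite union $U$ of open arcs, of normalized length below $\delta$, with $\mu(U^c)<\delta$. Applying the Cauchy–Schwarz inequality on $U$ and on $U^c$ gives
$$\limsup_n\ell_n\le\sqrt{\delta\operatorname{Var}(x_0)}+\sqrt\delta .$$
Hence $\ell_n\to0$, and $nR_n(x)\to\infty$. ∎

### A.7 Proof of Theorem 3.5

We construct
$$B_t=N_t+\sum_{k\ge1}\epsilon_k\zeta_t^{(k)}$$
from independent ingredients. The $N_t$ are iid standard normal, and the $\epsilon_k>0$ are summable. Each $\zeta^{(k)}$ is a $\pm1$-valued function of a stationary, irreducible, aperiodic finite Markov chain, and $\zeta_0^{(k)}$ is symmetric. Then $B_t$ is regular with a symmetric marginal. Each truncation $B_t^{(k)}=N_t+\sum_{l\le k}\epsilon_l\zeta^{(l)}_t$ is geometrically strongly mixing.

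The null data are $|N_t'|\operatorname{sign}(B_t)$ in part 1, where $N_t'$ is a further independent standard normal sequence. They are $B_t$ itself in part 2, and two independent copies of $B_t$ in part 3.

Suppose that $B^{(k-1)}$ and $\epsilon_k$ have been chosen, starting from $\epsilon_1=1$. Replace $B_t$ on $1\le t\le n$ by $B_t^{(k-1)}+\epsilon_k\iota\,\psi_t$, where $\iota$ is an independent random sign and $\psi_t$ is the following pattern.

1. Take $\psi_t=1$. Given $\iota$, the data are geometrically mixing and their sign is biased. The rejection probability tends to one.
2. Take $\psi_t=1$ for $t\le\lfloor nU\rfloor$ and $\psi_t=-1$ afterwards, where $U$ is independent and uniform on $(0,1)$. By Fatou's lemma, the lower limit of the rejection probability is at least $1-2\eta$.
3. Take $\psi_t=(-1)^t$ in both copies, and condition on the two signs. Let $E_t$ be the centered tensor products on which SS-SN is based. The ergodic theorem along even and odd times gives $n^{-1}\sum_{t\le nr}E_t\to rC$, uniformly in $r$. The first component of $C$ is $\frac14\Delta_X\otimes\Delta_Y$, where $\Delta_X$ and $\Delta_Y$ are the differences between the mean embeddings at even and odd times. Both are nonzero, since the kernels are characteristic. The projected sample mean thus tends to $\|C\|^2>0$, while the self-normalizer is $o_{\mathbb P}(\sqrt n)$. Their ratio multiplied by $\sqrt n$ diverges, so the rejection probability tends to one.

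For each $n$, the law of $(\iota\psi_t)_{1\le t\le n}$ is within $O(1/n)$ in total variation of that of an admissible process $\zeta$. In parts 1 and 3, use the two-state chain that flips with probability $n^{-2}$ and $1-n^{-2}$, respectively. In part 2, use the stationary process that flips after independent holding times uniform on $\{n,n+1\}$. It flips at most once in the window, and does so at each position with probability $1/(n+1/2)$.

We can therefore choose $n_k>n_{k-1}$ and $\zeta^{(k)}$ so that the rejection probability for $B^{(k)}$ at sample size $n_k$ is at least the claimed bound minus $1/k$. Put $\epsilon_{k+1}=\min(\epsilon_k/2,1/n_k)$ and continue.

This choice gives $\sum_{l>k}\epsilon_l\le2/n_k$. Given all the $\zeta^{(l)}$, the vectors $(B_t)_{t=1}^{n_k}$ and $(B_t^{(k)})_{t=1}^{n_k}$ are Gaussian with identity covariance, and their means are at most $2/\sqrt{n_k}$ apart. Their total variation distance tends to zero, which proves all three claims. ∎

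## Appendix B: Auxiliary Lemmas

In Lemmas B.1–B.3, $z_t$ is a centered, square integrable, regular process in a Hilbert space $H$, and $z_t^{(m)}$ is given by (5). We write $P_t=\mathbb E(\cdot\mid\mathcal F_t)-\mathbb E(\cdot\mid\mathcal F_{t-1})$.

**Lemma B.1.** *There is an integrable function $F$, with values in the nonnegative trace class operators, such that $\mathbb E[z_hz_0^*]=\int e^{ih\omega}F(\omega)\,d\omega$. Moreover, $\int\|F-F^{(m)}\|_1\,d\omega\to0$. If $\mathbb E\|z_0\|^2>0$, then $F(\omega)\ne0$ almost everywhere.*

*Proof.* Regularity gives the orthogonal expansion $z_t=\sum_{k\ge0}P_{t-k}z_t$. Hence
$$D(\omega)=\sum_{k\ge0}e^{-ik\omega}P_0z_k$$
converges in $L^2(d\omega\times\mathbb P)$, with squared norm $\mathbb E\|z_0\|^2$. Put $F(\omega)=\mathbb E[D(\omega)D(\omega)^*]$. By stationarity,
$$\int e^{ih\omega}F\,d\omega=\sum_k\mathbb E[P_{-k}z_h(P_{-k}z_0)^*]=\mathbb E[z_hz_0^*].$$
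The map $z\mapsto D$ is a linear isometry on centered stationary adapted sequences. The Cauchy–Schwarz inequality therefore gives the convergence of $F^{(m)}$.

Finally, choose $k$ with $P_0z_k\ne0$. The function $\omega\mapsto\mathbb E\langle D(\omega),P_0z_k\rangle$ is a nonzero element of $L^2$ with a one-sided Fourier series. By the theorem of F. and M. Riesz, it is nonzero almost everywhere. The same is then true of $F$. ∎

**Lemma B.2** (cf. Hannan, 1979). *Fix $m$. Let $b_{n,t}\in H$ be nonrandom and zero unless $1\le t\le n$, with $\sum_t\|b_{n,t}\|^2=O(1)$ and $\max_t\|b_{n,t}\|\to0$. If the variance of $\sum_t\langle b_{n,t},z_t^{(m)}\rangle$ tends to $\sigma^2$, then this sum converges in distribution to $\mathcal N(0,\sigma^2)$.*

*Proof.* Since $z_t^{(m)}=\sum_{0\le k<m}P_{t-k}z_t^{(m)}$, the sum equals $\sum_s\langle c_s,d_s\rangle$, where
$$c_s=(\Pi_mb_{n,s+k})_{0\le k<m},\qquad d_s=(P_sz^{(m)}_{s+k})_{0\le k<m}.$$
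The $d_s$ are stationary, finite-dimensional martingale differences. By the martingale central limit theorem (McLeish, 1974), it suffices to show that $\mathbb E\max_s\langle c_s,d_s\rangle^2\to0$ and $\sum_s\langle c_s,d_s\rangle^2\overset{\mathbb P}{\to}\sigma^2$.

For every $R>0$, the first quantity is at most
$$R^2\max_s\|c_s\|^2+\Big(\sum_s\|c_s\|^2\Big)\,\mathbb E\big[\|d_0\|^2\,1\{\|d_0\|>R\}\big].$$
Letting $n\to\infty$ and then $R\to\infty$ shows that it tends to zero.

The second quantity has mean tending to $\sigma^2$. After centering, it is a finite sum of expressions $\sum_s\beta_sg_s$. Here $g_s$ is stationary, adapted, centered and integrable, $\sum_s|\beta_s|\le C$, and $\max_s|\beta_s|\to0$. Truncating and recentering $g_s$ changes such a sum by an amount that is uniformly small in $L^1$, so we may assume that $g_s$ is bounded. Regularity then gives $\operatorname{Cov}(g_0,g_h)\to0$. For every integer $R$,
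$$\operatorname{Var}\Big(\sum_s\beta_sg_s\Big)\le C(2R+1)\operatorname{Var}(g_0)\max_s|\beta_s|+C^2\sup_{|h|>R}|\operatorname{Cov}(g_0,g_h)| .$$
Again let $n\to\infty$ and then $R\to\infty$. ∎

**Lemma B.3.** *Let $\phi:[0,1]\to\mathbb C$ be Lipschitz, and put $\phi_1=\int_0^1\phi$ and $\phi_2=\int_0^1|\phi|^2$. Let $z_{t,n}$ satisfy $n^{-1}\sum_{t=1}^n\|z_{t,n}-z_t\|^2\overset{\mathbb P}{\to}0$, and define*
$$\hat z_j[\phi]=\frac1{\sqrt n}\sum_{t=1}^n\phi(t/n)\,z_{t,n}e^{-it\omega_j}.$$
*Let $\Omega$ be uniform on $[0,2\pi)$. Given $\Omega$, let $Z$ and $Z'$ be independent circular complex Gaussian elements with covariance $F(\Omega)$, and put $Z[\phi]=\phi_1Z+(\phi_2-|\phi_1|^2)^{1/2}Z'$.*

*Let $g$ be a measurable map into a separable Banach space. Suppose that $g$ is almost surely continuous at $(\Omega,Z,Z[\phi])$, and that $\|g(\omega,x,x')\|\le C(1+\|x\|^2+\|x'\|^2)$. Then*
$$\frac1n\sum_jg(\omega_j,\hat z_j[1],\hat z_j[\phi])\overset{\mathbb P}{\to}\mathbb E\,g(\Omega,Z,Z[\phi]).$$

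By the ergodic theorem, the condition on $z_{t,n}$ covers centering at the sample mean.

*Proof.* *Step 1.* Let $g$ be real, bounded and Lipschitz, and replace both $z_t$ and $z_{t,n}$ by $z_t^{(m)}$. Only finitely many autocovariances are nonzero. Hence, for $\varphi,\varphi'\in\{1,\phi\}$ and uniformly in $j$ and $l$,
$$\mathbb E\big[\hat z_j[\varphi]\,\hat z_l[\varphi']^*\big]=F^{(m)}(\omega_j)\,\frac1n\sum_{t=1}^n\varphi(t/n)\overline{\varphi'(t/n)}\,e^{-it(\omega_j-\omega_l)}+O(1/n).$$
The pseudo-covariances satisfy the same formula with $\varphi'$ unconjugated and $\omega_j+\omega_l$ in the exponent. By summation by parts, the average tends to zero whenever the frequency in the exponent stays away from $2\pi\mathbb Z$.

Take $\omega$ and $\omega'$ such that $\pm\omega,\pm\omega'$ are distinct modulo $2\pi$. Let $j=\lfloor n\omega/2\pi\rfloor$ and $l=\lfloor n\omega'/2\pi\rfloor$. By Lemma B.2 and the Cramér–Wold device, the pairs $(\hat z_j[1],\hat z_j[\phi])$ and $(\hat z_l[1],\hat z_l[\phi])$ converge jointly to independent limits. These have the laws of $(Z,Z[\phi])$ given $\Omega=\omega$ and $\Omega=\omega'$.

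Now integrate over $(\omega,\omega')$. By dominated convergence, the mean of the average in the lemma tends to $\mathbb Eg$, and its second moment tends to $(\mathbb Eg)^2$. This proves the claim in this case.

*Step 2.* Keep $g$ bounded and Lipschitz. By Parseval's identity and the Cauchy–Schwarz inequality, replacing $z_t^{(m)}$ by $z_{t,n}$ changes the average by at most
$$C\Big(\frac1n\sum_t\|z_{t,n}-z_t^{(m)}\|^2\Big)^{1/2}\overset{\mathbb P}{\to}C\big(\mathbb E\|z_0-z_0^{(m)}\|^2\big)^{1/2}.$$
Couple the two Gaussian limits through the joint spectral density of $(z_t,z_t^{(m)})$. Then $\mathbb E\|Z-Z^{(m)}\|^2=\mathbb E\|z_0-z_0^{(m)}\|^2$, and likewise for $Z'$. The limits therefore differ by a quantity of the same order. Letting $m\to\infty$ proves the claim for all bounded Lipschitz $g$.

*Step 3.* Let $\mu_n$ be the empirical law of the triples $(\omega_j,\hat z_j[1],\hat z_j[\phi])$, and let $\mu$ be the law of $(\Omega,Z,Z[\phi])$. Parseval's identity and the ergodic theorem give
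$$\frac1n\sum_j\big(\|\hat z_j[1]\|^2+\|\hat z_j[\phi]\|^2\big)\overset{\mathbb P}{\to}(1+\phi_2)\,\mathbb E\|z_0\|^2=\mathbb E\big(\|Z\|^2+\|Z[\phi]\|^2\big).$$
A countable family of bounded Lipschitz functions determines weak convergence. By Step 2, every subsequence thus has a further subsequence along which, almost surely, $\mu_n\to\mu$ weakly and the second moments converge. Along it, $\|g\|$ is uniformly integrable under $\mu_n$. Skorokhod's representation and Vitali's theorem give $\int g\,d\mu_n\to\int g\,d\mu$ in norm. ∎

**Lemma B.4.** *If the taper has Lipschitz constant $\Lambda$, then (1) holds with $\kappa=2+\Lambda$.*

*Proof.* Extend $a_t$ by zero. By concavity, its first differences rise from zero to at most $\Lambda/n$, decrease to no less than $-\Lambda/n$, and return to zero. The second differences therefore have absolute sum at most $4\Lambda/n$. Two summations by parts give
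$$\Big|\sum_ta_te^{it\omega}\Big|\le\min\Big\{n,\frac{\Lambda}{n\sin^2(\omega/2)}\Big\}.$$
The two Fourier frequencies adjacent to $\omega$ contribute at most $2$ to the left side of (1). The others can be listed so that, for each $k\ge1$, at most two carry the label $k$, and these lie at circular distance at least $2\pi k/n$ from $\omega$. Each contributes at most $\Lambda/(4k^2)$. The total is at most $2+\Lambda\pi^2/12\le2+\Lambda$. ∎
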